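\documentclass[final]{siamltex}

\usepackage{times,amsmath,amssymb,tikz,cite,enumerate}
\usetikzlibrary{automata,arrows,positioning}

\newcommand{\N}{\mathbb{N}}
\newcommand{\LM}{\mathcal{L}}
\newcommand{\dt}{\delta}
\newcommand{\Dt}{\Delta}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Ps}{\mathcal{P}}

\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}[section]

\title{A maximum principle proof of the weighted pair graph criterion for
reconstructibility of Boolean control networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Zhang, Zhang and Su proved that a Boolean control network (BCN) fails to be
reconstructible exactly when its weighted pair graph has a (nonempty) complete
subgraph. We give a short, self-contained proof of this theorem. To each pair of
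states we attach the limiting proportion of input sequences that confuse its two
states. If the BCN is not reconstructible, the pairs at which this number is
largest form a complete subgraph. The proof needs neither the automata of the
original argument nor the pair-by-pair concatenation of the classical theory of
homing sequences. It is an existence proof and gives no bound on the length of a
homing sequence.
\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{RECONSTRUCTIBILITY OF BOOLEAN CONTROL NETWORKS}{A MAXIMUM PRINCIPLE PROOF}

\section{Introduction}

{\it Reconstructibility} concerns a system whose initial state is unknown. It
asks for an input sequence that, together with the outputs observed while it is
applied, reveals the state reached at its end. Such a sequence is called
{\it homing}.

{\it Boolean control networks} (BCNs) are deterministic finite-state models of
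gene regulation that go back to \cite{Kauffman}. For these models, homing
sequences serve as the first stage of fault diagnosis \cite{Sridharan}.
Fornasini and Valcher \cite{FV} studied the strong requirement that all input
sequences of some length be homing. Zhang, Zhang and Su \cite{ZZS} required only
one homing sequence, and we use the word ``reconstructible'' in their sense.
Their main result \cite[Theorem 4.2]{ZZS} identifies the only obstruction to
reconstructibility: a complete subgraph of the {\it weighted pair graph}, that
is, a nonempty set of pairs of distinct states with equal outputs that is closed
under every input. Later treatments of reconstructibility include
\cite[Chapter 5]{ZZX} and \cite{WP}.

One direction of the theorem is immediate. In the other, each input sequence
fails on some pair of states, but the pair depends on the sequence, and one has
to find pairs on which all sequences fail. In \cite{ZZS} this is done by
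building an automaton whose states are sets of pairs, identifying its language,
applying a completeness criterion for automata, and examining a state of least
cardinality. A shorter route, and the simplest that we know, comes from the
theory of homing and synchronizing sequences begun by Moore \cite{Moore} and
\v{C}ern\'y \cite{Cerny}; see the survey \cite{Sandberg}, and \cite{KY,Cirisci}
for reductions of homing to synchronization. One finds a suitable sequence for
each pair, checks that a pair stays resolved once it is resolved, and
concatenates the sequences greedily until no pair is left.

The aim of this paper is to prove the theorem without any of these steps. We
write down one function on pairs of states. Deleting the first letter of an
input sequence shows that the value of the function at a pair is at most the
average of its values at the successors of that pair. Hence the set on which the
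function is largest is closed under every input, and this set is the required
subgraph.

Both tools are known in other settings. Kiefer and Mascle \cite[Lemma 7]{KM}
average over all words of a given length to show that a finite set of
nonnegative integer matrices with joint spectral radius at most one has a zero
product iff its mean has spectral radius less than one. Theirs is the closest
argument to ours that we know. The observation that a maximum propagates through
an average is the discrete maximum principle (cf.\ \cite{DS}); it is applied to
the completeness of codes in \cite[Proposition B.1]{CC}. Our contribution is to
combine the two directly on the definition of reconstructibility, so that no
automata and no spectral theory are needed. No cited result is used in the
proof.

Section \ref{sec:prelim} fixes the definitions. Section \ref{sec:main} contains
the proof, a corollary and an example. Section \ref{sec:compare} sets the proof
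beside the greedy argument, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We use the following notation:
\begin{itemize}
  \item $\N$: the nonnegative integers
  \item $\Dt_n=\{\dt_n^1,\dots,\dt_n^n\}$: the columns of the identity matrix of order $n$
  \item $\dt_n[i_1,\dots,i_s]$: the matrix with columns $\dt_n^{i_1},\dots,\dt_n^{i_s}$
  \item $\LM_{n\times s}$: the set of all such matrices
  \item $|A|$: the number of elements of a set $A$
\end{itemize}

\subsection{Boolean control networks and reconstructibility}

We consider a BCN in the algebraic form of \cite{Cheng},
\begin{equation}\label{BCN}
  x(t+1)=Lu(t)x(t),\qquad y(t)=Hx(t),
\end{equation}
with states $x(t)\in\Dt_N$, inputs $u(t)\in\Dt_M$ and outputs $y(t)\in\Dt_Q$.
Here $L\in\LM_{N\times NM}$, $H\in\LM_{Q\times N}$, and $Lux$ stands for
$L(u\otimes x)$. As in \cite{ZZS}, the positive integers $N,M,Q$ are arbitrary
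and need not be powers of $2$. An initial state $x_0$ and an input sequence
$U=u_0\dots u_{p-1}\in(\Dt_M)^p$, $p\in\N$, generate states $x_0,\dots,x_p$ and
the output sequence $Hx_0,\dots,Hx_p$. We call $x_p$ the {\it final state}.

A {\it pair} is a set $v=\{x,x'\}$ with $x,x'\in\Dt_N$, where $x=x'$ is allowed.
The finite set of all pairs is denoted by $\Ps$. An input $u\in\Dt_M$ acts on
$\Ps$ by
\[
  \{x,x'\}\cdot u:=\{Lux,Lux'\}.
\]

\begin{definition}\label{def:rec}
An input sequence $U$ {\rm confuses} the pair $\{x,x'\}$ if, applied from $x$
and from $x'$, it gives the same output sequence but different final states. It
is {\rm homing} if it confuses no pair. The BCN \eqref{BCN} is
{\rm reconstructible} if it has a homing input sequence.
\end{definition}

Apart from the word ``confuses'', this is \cite[Definition 3.1]{ZZS}.

\subsection{Weighted pair graphs}

\begin{definition}[\cite{ZZS}]\label{def:wpg}
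The {\rm weighted pair graph} $\Gr=(\V,\E,\W)$ of the BCN \eqref{BCN} has the
vertex set $\V=\{\{x,x'\}\in\Ps\mid x\ne x',\ Hx=Hx'\}$. For $v,v'\in\V$, we have
$(v,v')\in\E$ iff the set $\{u\in\Dt_M\mid v\cdot u=v'\}$ is nonempty, and this
set is then the weight $\W((v,v'))$.
\end{definition}

The {\it outdegree} of a vertex is the number of inputs that occur in the weights
of the edges leaving it. The subgraph generated by a nonempty set $\Cs\subset\V$
consists of $\Cs$ and all edges between its members. It is {\it complete} if
every vertex has outdegree $M$ within it, in other words, if
\begin{equation}\label{closed}
  v\cdot u\in\Cs\quad\text{for all }v\in\Cs\text{ and }u\in\Dt_M.
\end{equation}

\section{Main results: using a maximum principle to find a complete subgraph}
\label{sec:main}

\subsection{The criterion and its proof}

Two facts can be read off from Definition \ref{def:rec}.
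\begin{enumerate}[(a)]
  \item {\it A pair that is confused by some sequence belongs to $\V$.}
  Its initial outputs agree, and different final states require different
  initial states.
  \item {\it If $u\in\Dt_M$ and $uU$ confuses $v$, then $U$ confuses $v\cdot u$.}
  This is seen by deleting the first step of both trajectories.
\end{enumerate}

\begin{theorem}[{\cite[Theorem 4.2]{ZZS}}]\label{thm:main}
For every BCN \eqref{BCN}, reconstructibility fails iff the weighted pair graph
$\Gr$ has a complete subgraph.
\end{theorem}

\begin{proof}
``if'': Let a nonempty set $\Cs\subset\V$ satisfy \eqref{closed}, and take
$v\in\Cs$. Under any input sequence, the two trajectories starting from $v$ form
a member of $\Cs$ at every time, so they always have different states and equal
outputs. Thus every input sequence confuses $v$.

``only if'': For $v\in\Ps$, let $c_p(v)\in[0,1]$ be the proportion of the $M^p$
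input sequences of length $p$ that confuse $v$, and put
\[
  c(v):=\limsup_{p\to\infty}c_p(v),\qquad \mu:=\max_{v\in\Ps}c(v).
\]
Every input sequence confuses some pair, so $\sum_{v\in\Ps}c_p(v)\ge1$ for all
$p$. As $\Ps$ is finite, $\mu>0$. Sorting the sequences by their first letter and
using (b) gives $c_{p+1}(v)\le\frac1M\sum_{u}c_p(v\cdot u)$, and therefore
\begin{equation}\label{mean}
  c(v)\le\frac1M\sum_{u\in\Dt_M}c(v\cdot u).
\end{equation}
No term $c(v\cdot u)$ exceeds $\mu$, so $c(v)=\mu$ forces $c(v\cdot u)=\mu$ for
every $u$. Hence the nonempty set $\Cs:=\{v\in\Ps\mid c(v)=\mu\}$ satisfies
\eqref{closed}. Since $\mu>0$, (a) gives $\Cs\subset\V$, and $\Cs$ generates a
complete subgraph.
\end{proof}

The same lines show that homing sequences are either absent or typical.

\begin{corollary}\label{cor:random}
If the BCN \eqref{BCN} is reconstructible, then the proportion of homing
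sequences in $(\Dt_M)^p$ tends to $1$ as $p\to\infty$.
\end{corollary}

\begin{proof}
The ``only if'' part produces a complete subgraph whenever $\mu>0$. By the
``if'' part, a reconstructible BCN has no such subgraph, so $\mu=0$. The
proportion of non-homing sequences is at most $\sum_{v\in\Ps}c_p(v)$, which
therefore tends to $0$.
\end{proof}

We do not claim that the corollary is new. It can also be derived from the fact
that a long random word is likely to contain any given word, as in the proof of
\cite[Lemma 7]{KM}.

\begin{remark}
By \eqref{closed}, a vertex lies in a complete subgraph iff all vertices
reachable from it, itself included, have outdegree $M$ in $\Gr$. Theorem
\ref{thm:main} therefore also justifies the test in \cite[Algorithm 3]{ZZS}: the
BCN is reconstructible iff from every vertex one can reach, in zero or more
steps, a vertex of outdegree less than $M$.
\end{remark}

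\subsection{An illustrative example}

The following example shows why the proof takes the pairs at which $c$ is
largest, and not all pairs at which $c$ is positive.

\begin{example}
Let $N=4$, $M=Q=2$, and
\begin{equation}\label{ex}
  x(t+1)=\dt_4[1,2,2,4,2,1,4,4]u(t)x(t),\qquad y(t)=\dt_2[1,1,1,2]x(t).
\end{equation}
Write $ij$ for $\{\dt_4^i,\dt_4^j\}$. Then $\V=\{12,13,23\}$; see Fig.\
\ref{fig:ex}. Both inputs map $12$ to itself. Input $\dt_2^1$ maps $13$ to $12$,
and input $\dt_2^2$ maps it to $24$, whose states have different outputs. Input
$\dt_2^1$ merges the states of $23$, and input $\dt_2^2$ maps this pair to $14$,
whose states have different outputs. Hence
\[
  c(12)=1,\qquad c(13)=\tfrac12,\qquad c(23)=0.
\]
The set $\{12\}$ generates a complete subgraph, so the BCN \eqref{ex} is not
reconstructible. The subgraph generated by $\{12,13\}$ is not complete.
\end{example}

\begin{figure}
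\centering
\begin{tikzpicture}[->,>=stealth,shorten >=1pt,auto,node distance=2cm,
  inner sep=2pt,state/.style={shape=circle,draw}]
  \node[state] (a) {$13$};
  \node[state] (b) [right of=a] {$12$};
  \node[state] (c) [right of=b] {$23$};
  \path (a) edge node {\scriptsize$1$} (b)
        (b) edge [loop above] node {\scriptsize$1,2$} (b);
\end{tikzpicture}
\caption{The graph $\Gr$ for the BCN \eqref{ex}. A label $k$ on an edge stands
for the input $\dt_2^k$.}
\label{fig:ex}
\end{figure}

\section{How the proof compares with the greedy argument}\label{sec:compare}

The proof of Theorem \ref{thm:main} replaces Algorithm 1, Proposition 3.2,
Theorem 3.4 and Proposition 4.1(i) of \cite{ZZS}, together with the completeness
criterion for automata quoted there. The classical argument
\cite{Moore,Cerny,Sandberg} is a closer competitor, so we state it in the present
notation, with all auxiliary automata removed. Write $v\cdot U$ for the pair
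obtained from $v$ by applying the letters of $U$ in turn, and assume that $\Gr$
has no complete subgraph.
\begin{enumerate}[(i)]
  \item {\it Reachability.} For $v\in\V$, the set of all pairs $v\cdot W$
  satisfies \eqref{closed}, so it is not contained in $\V$. Choose a sequence
  $W_v$ with $v\cdot W_v\notin\V$.
  \item {\it Permanence.} If $U$ does not confuse $v$, then no extension of $U$
  does, because merged states stay merged and different output sequences stay
  different.
  \item {\it Descent.} If $U$ confuses $v$, then $v\cdot U\in\V$, and
  $UW_{v\cdot U}$ takes $v$ outside $\V$ and so does not confuse it. By (ii),
  this longer sequence confuses fewer pairs than $U$. Repeating the step yields
  a homing sequence.
\end{enumerate}
One can avoid the repetition by starting from a sequence that confuses the fewest
pairs, much as \cite{ZZS} starts from a smallest state of the automaton. That
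version still needs (i), (ii) and the comparison of $U$ with its extension.

The ``only if'' part of Theorem \ref{thm:main} has none of these three steps. It
follows no path of length greater than one, it selects no input sequence, and it
does not use permanence. Its only contact with the dynamics is through (a) and
(b), and the complete subgraph is given by a formula. The greedy argument is
itself short, so the saving over it lies in the number of steps more than in the
number of lines. The price is one upper limit and the loss of constructiveness:
steps (i)--(iii) produce a homing sequence, and they remain the method to use
when a sequence of controlled length is wanted.

One could also start from \cite[Lemma 7]{KM}. One would then have to identify
homing sequences with zero products of the transition matrices of $\Gr$, and to
determine when the mean of these matrices has spectral radius one. Inequality
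\eqref{mean} makes both steps, and the lemma itself, unnecessary.

\section{Concluding remarks}\label{sec:concl}

We proved the weighted pair graph criterion of \cite{ZZS}, for arbitrary finite
state, input and output sets, from a single averaging inequality. If a BCN is not
reconstructible, then the pairs that long input sequences confuse most often form
a complete subgraph. If it is reconstructible, then the same inequality shows
that almost all long input sequences are homing.

\end{document}
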